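# A Short Proof of the Sample Complexity of Learning Diffusion with Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, elementary proof of the theorem of Kalimeris, Singer, Subbian and Weinsberg on the sample complexity of the hyperparametric independent cascade model. The likelihood of a sample is a sum of products of sigmoids. In this form it can be read off, without any differentiation, that the log-likelihood is bounded and Lipschitz. Hoeffding's inequality on a grid then finishes the proof. The argument needs no additional assumptions and gives explicit constants. It also improves the dependence on the maximum active in-degree $\Delta$ from $\Delta^3$ to $\Delta^2\log\Delta$.

## 1. Introduction

Since the work of Kempe, Kleinberg, and Tardos (Kempe et al., 2003), the independent cascade (IC) model has been a standard description of how behavior spreads in a social network. The model is PAC learnable from observed cascades (Narasimhan et al., 2015; He et al., 2016), but it has one parameter per edge, and the sample complexity bounds grow accordingly. Kalimeris et al. (2018) proposed to let each diffusion probability be a sigmoid function of known edge features and a single hyperparameter $\theta\in[-B,B]^d$. Their model has since been used for robust influence maximization (Kalimeris et al., 2019) and for predicting failures in power grids (Xiang et al., 2024).

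The main result of Kalimeris et al. (2018) is their Theorem 2. It states that maximum likelihood estimation (MLE) comes within $\epsilon$ of the best expected log-likelihood, with probability at least $1-\delta$, given

$$\mathcal{O}\left(\Delta^2\log^2(1/\lambda)\,\frac{d\log\frac{B\rho d}{\lambda^{\Delta}\epsilon}+\log\frac1\delta}{\epsilon^2}\right) \tag{1}$$

samples. Here $\Delta$ bounds the number of active in-neighbors in a sample, the diffusion probabilities lie in $[\lambda,1-\lambda]$, and $\rho=\max_{x>0}x(1-\lambda)^{x-1}$.

Their proof, the only one we know of, has six components. It bounds the gradient of the activation probability (their Lemma 2), bounds the log-likelihood and its gradient (Lemma 3), and covers the class of log-likelihoods (Lemma 1). It then compares the Rademacher complexities of the class and the cover (Lemma 4), applies Massart's lemma (Lemma 5), and invokes the Rademacher generalization bound (Theorem 1).

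**A simple example.** Suppose that two nodes try to activate $v$, with success probabilities $p$ and $q$. Put $\bar p=1-p$ and $\bar q=1-q$. Then $v$ becomes active with probability

$$1-\bar p\,\bar q\;=\;p\,q+p\,\bar q+\bar p\,q .$$

The original analysis works with the left-hand side. It bounds the additive change in the likelihood, and then pays for the logarithm by dividing by the smallest possible likelihood. This is where $\rho/\lambda^\Delta$ comes from.

The right-hand side has no subtraction, and each of $p,\bar p,q,\bar q$ is a sigmoid. If each of them changes by a factor of at most $e^t$, then the sum changes by a factor of at most $e^{2t}$. Its logarithm therefore changes by at most $2t$, however small the probabilities are.

### 1.1. A Multiplicative Approach

The example suggests measuring changes in the likelihood by ratios. We use this to answer three questions:

- *Are the gradient estimates needed?* They are not. One formula gives both the range of the log-likelihood and its Lipschitz constant, for both labels at once.
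- *Is Rademacher complexity needed?* It is not. The only result we use without proof is Hoeffding's inequality, and of the six components above only the grid and the bound on the range remain.
- *Does the simpler proof lose anything?* It does not. The Lipschitz constant drops from $\rho/\lambda^\Delta$ to $\Delta$, and the bound (1) improves accordingly.

The ingredients have earlier sources. Summing over the outcomes of activation attempts is the live-edge view of Kempe et al. (2003). Narasimhan et al. (2015) combined that view with covering arguments to learn the IC model. Chen et al. (2016, Lemma 5) bounded the ratio of two influence spreads in terms of ratios of edge probabilities, which is the closest precedent we know for our lemma. Honorio (2011) showed that logistic parametrizations of graphical models have Lipschitz log-likelihoods. The fact that ratio bounds pass through products and sums is also familiar from composition and post-processing in differential privacy (Dwork & Roth, 2014).

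Our last step, a union bound over a grid, is the classical argument for bounded Lipschitz classes (see e.g. Shalev-Shwartz et al., 2009), and we write it out in full. By itself it would remove the Rademacher analysis, but it would leave both gradient estimates and the factor $\lambda^{-\Delta}$ in place. Our contribution is to observe that the ratio argument removes these as well.

## 2. The Hyperparametric Model

We work in the setting of Kalimeris et al. (2018). The network is a finite directed graph $G=(V,E)$, and $N(v)$ denotes the set of in-neighbors of $v$.

**Independent Cascade (IC) model.** A newly active node $u$ gets one attempt to activate each inactive out-neighbor $v$. The attempt succeeds with probability $p_{u,v}$, independently of all other attempts.

**Hyperparametrization.** Each edge carries a feature vector $x_{u,v}\in[0,1]^d$, and

$$p_{u,v}(\theta)=\sigma(\langle\theta,x_{u,v}\rangle),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$

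The hypothesis class $\mathcal H$ is the cube $[-B,B]^d$ with $B>0$ or, more generally, any nonempty closed subset of it. As in the original analysis, there is a $\lambda\in(0,1/2]$ such that $p_{u,v}(\theta)\in[\lambda,1-\lambda]$ for every edge and every $\theta\in\mathcal H$.

**Samples.** A sample $s=((X,v),y)$ consists of a set $X$ of active nodes, a node $v\notin X$ with at least one in-neighbor in $X$, and a label $y\in\{0,1\}$ that records whether $v$ was activated. Samples come from an arbitrary distribution $\mathcal D$, so the labels need not follow the model. We write $\Delta$ for the largest value of $|X\cap N(v)|$ on the support of $\mathcal D$.

**Log-likelihood of a sample.** Under $\theta$, the set $X$ activates $v$ with probability $f_v^\theta(X)=1-\prod_{u\in X\cap N(v)}(1-p_{u,v}(\theta))$. The log-probability of the observed label is

$$\mathcal L(s,\theta)=y\ln f_v^\theta(X)+(1-y)\ln\big(1-f_v^\theta(X)\big).$$

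**Learning a diffusion model.** For a training set $S=(s_1,\dots,s_m)$ drawn i.i.d. from $\mathcal D$, let

$$\mathcal L_S(\theta)=\frac1m\sum_{i=1}^m\mathcal L(s_i,\theta),\qquad \mathcal L_{\mathcal D}(\theta)=\mathbb E_{s\sim\mathcal D}[\mathcal L(s,\theta)].$$

MLE returns any maximizer $\hat\theta$ of $\mathcal L_S$ over $\mathcal H$. The task is to show that $\hat\theta$ nearly maximizes $\mathcal L_{\mathcal D}$.

## 3. Learning a Hyperparametric Model

This section proves the sample complexity bound, which is Theorem 2 below. Informally, for constant $B$ and $\lambda$, it says that $\tilde{\mathcal O}\big(\Delta^2(d+\log\frac1\delta)/\epsilon^2\big)$ samples suffice. In the same regime, (1) reads $\tilde{\mathcal O}\big(\Delta^2(\Delta d+\log\frac1\delta)/\epsilon^2\big)$.

### 3.1. Sample Complexity via Likelihood Ratios

We first recall the one external result that we need.

**Theorem 1** (Hoeffding, 1963)**.** *Let $Z_1,\dots,Z_m$ be i.i.d. random variables with values in an interval of length $C$. Then for every $t>0$,*

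$$\mathbb P\left[\Big|\frac1m\sum_{i=1}^m Z_i-\mathbb E[Z_1]\Big|>t\right]\le 2e^{-2mt^2/C^2}.$$

To apply it at a single hyperparameter we need the range of the log-likelihood. To pass from a grid to all of $\mathcal H$ we need a Lipschitz constant. The expansion from the example gives both.

**Lemma 1** (Range and Stability of the Log-likelihood)**.** *For every sample $s$ in the support of $\mathcal D$ and all $\theta,\theta'\in\mathcal H$,*

$$-\Delta\ln(1/\lambda)\le\mathcal L(s,\theta)\le0\qquad\text{and}\qquad|\mathcal L(s,\theta)-\mathcal L(s,\theta')|\le\Delta\|\theta-\theta'\|_1 .$$

*Proof.* Let $s=((X,v),y)$ and $U=X\cap N(v)$, so that $1\le|U|\le\Delta$. Record the outcome of the attempts on $v$ by a vector $\omega\in\{-1,+1\}^U$, with $+1$ for success. Let $A$ be the set of outcomes that produce the label $y$. It is nonempty and does not depend on $\theta$. Since $1-\sigma(z)=\sigma(-z)$,

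$$e^{\mathcal L(s,\theta)}=\sum_{\omega\in A}\ \prod_{u\in U}\sigma\big(\omega_u\langle\theta,x_{u,v}\rangle\big). \tag{2}$$

This sum is a probability and every factor is at least $\lambda$, so it lies in $[\lambda^\Delta,1]$. This proves the first claim.

Now let $t=\|\theta-\theta'\|_1$. The features lie in $[0,1]^d$, so replacing $\theta$ by $\theta'$ moves the argument $z$ of each sigmoid to some $z'$ with $|z-z'|\le t$. Hence

$$\frac{\sigma(z')}{\sigma(z)}=\frac{1+e^{-z}}{1+e^{-z'}}\le\frac{1+e^{t}e^{-z'}}{1+e^{-z'}}\le e^{t}.$$

Each product in (2), and therefore the whole sum, grows by a factor of at most $e^{\Delta t}$. Taking logarithms and exchanging the roles of $\theta$ and $\theta'$ proves the second claim. □

**Theorem 2** (Sample Complexity of MLE)**.** *Let $G$ be a directed graph, let $\mathcal D$ be any distribution over samples, and let $\epsilon,\delta\in(0,1)$. If the training set consists of*

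$$m\ \ge\ 18\,\Delta^2\ln^2(1/\lambda)\,\frac{d\ln\big\lceil 12Bd\Delta/\epsilon\big\rceil+\ln(2/\delta)}{\epsilon^2} \tag{3}$$

*i.i.d. samples from $\mathcal D$, then with probability at least $1-\delta$ every maximum likelihood estimate $\hat\theta$ satisfies*

$$\sup_{\theta\in\mathcal H}\mathbb E_{s\sim\mathcal D}[\mathcal L(s,\theta)]-\mathbb E_{s\sim\mathcal D}[\mathcal L(s,\hat\theta)]\le\epsilon .$$

*Proof.* Let $k=\lceil12Bd\Delta/\epsilon\rceil$. Cut $[-B,B]^d$ into $k^d$ equal cubes, each of $\ell_1$-diameter $2Bd/k\le\epsilon/(6\Delta)$. In each cube that meets $\mathcal H$, fix one point of $\mathcal H$.

By Theorem 1, the first claim of Lemma 1 and a union bound, we have $|\mathcal L_S-\mathcal L_{\mathcal D}|\le\epsilon/6$ at all of these points, except with probability at most

$$2k^d\exp\left(-\frac{m\epsilon^2}{18\Delta^2\ln^2(1/\lambda)}\right)\le\delta .$$

By the second claim of Lemma 1, each of $\mathcal L_S$ and $\mathcal L_{\mathcal D}$ varies by at most $\epsilon/6$ between points of $\mathcal H$ in the same cube. So, outside the exceptional event, $|\mathcal L_S-\mathcal L_{\mathcal D}|\le3\cdot\epsilon/6=\epsilon/2$ on all of $\mathcal H$. For every $\theta\in\mathcal H$ we then have

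$$\mathcal L_{\mathcal D}(\theta)\le\mathcal L_S(\theta)+\frac\epsilon2\le\mathcal L_S(\hat\theta)+\frac\epsilon2\le\mathcal L_{\mathcal D}(\hat\theta)+\epsilon .\qquad\square$$

Since $\rho\ge1$ and $\lambda^{-\Delta}\ge2^\Delta\ge2\Delta$, the requirement (3) is at most (1), so Theorem 2 contains the theorem of Kalimeris et al. (2018). Appendix A checks that this holds with an absolute constant over the entire range of parameters. The improvement is that the term $d\Delta\log(1/\lambda)$ inside (1) has become $d\log\Delta$. Like the original theorem, ours concerns the number of samples and makes no claim about the time needed to compute $\hat\theta$.

## A. Omitted Details, Section 3.1

We compare (3) with (1), including the degenerate range in which the first logarithm in the numerator of (1) is small or negative. Let $K=B\rho d/(\lambda^\Delta\epsilon)$ be the argument of that logarithm, and let $r=2Bd\Delta/\epsilon$.

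If $r\le1$, no samples are needed. The set $\mathcal H$ has $\ell_1$-diameter at most $2Bd$, so by Lemma 1 every hyperparameter is within $\epsilon$ of optimal.

Suppose that $r>1$. Taking $x=3/2$ in the definition of $\rho$ and using $\lambda\le1/2$ gives $\rho\ge3/(2\sqrt2)>1.06$. Since $\lambda^{-\Delta}\ge2\Delta$, we get $K\ge\rho r>1.06$. Hence $\lceil12Bd\Delta/\epsilon\rceil=\lceil6r\rceil\le7K$, and

$$d\ln\lceil12Bd\Delta/\epsilon\rceil+\ln(2/\delta)\le d\ln(14K)+\ln(1/\delta)=\mathcal O\big(d\ln K+\ln(1/\delta)\big)$$

with an absolute constant. Substituting this into (3) gives (1).
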